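# Risk-Sensitive RL: Two Policies Provably Match the Variance-Constrained Optimum, Although Finding It Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for variance-constrained reinforcement learning often compare an average over several policies with the best single policy. We show that this mismatch changes the complexity of the problem. Consider an average-reward Markov decision process with rewards bounded by $M$ and a variance constraint with Slater margin $\xi$. After at most $\lceil M/\sqrt{\xi}\rceil$ linear programs, our algorithm either isolates the global optimum or returns two policies that satisfy the constraint on average and earn strictly more than the optimum. The bound involves no accuracy parameter and needs no saddle point. For finite unichain models, the averaged guarantee is therefore attainable with zero error in time $\lceil M/\sqrt{\xi}\rceil$ times a polynomial in the input size. The reward attained lies between the primal and dual values, both of which are NP-hard to compute even for constant $M$ and $\xi$. The exponent of $\xi$ is optimal under the strong exponential time hypothesis.

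## 1 Introduction

A risk-sensitive agent often maximizes its long-run average reward $\rho(\pi)$ subject to a bound $\Lambda(\pi)\le\alpha$ on the long-run variance. Zhong et al. (2020) propose the actor-critic algorithm VARAC for this problem. Assuming a saddle point and the Slater condition, they state the guarantee

$$
\frac1K\sum_{k<K}\rho(\pi_k)\ge\rho(\pi^*)-\mathcal O(K^{-1/2}),\qquad 
\frac1K\sum_{k<K}\Lambda(\pi_k)\le\alpha+\mathcal O(K^{-1/2}),\tag{1.1}
$$

where $\pi^*$ is the best feasible stationary policy.

For a linear constraint, averaging is only a convenience, because the averaged occupancy measure defines one policy with the same reward and cost. The variance, however, is concave in the occupancy measure. So (1.1) lets the algorithm choose from a larger class than its benchmark does. We ask:

*Is it computationally easier to match $\pi^*$ in the sense of (1.1) than to find $\pi^*$?*

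One could try to compute $\pi^*$, or to compute the best average of policies, which amounts to solving the Lagrangian dual. Both tasks are NP-hard. Nevertheless, for a fixed reward bound and Slater margin, a weighted form of (1.1) with **both error terms equal to zero** is attainable in polynomial time.

### 1.1 Motivating Applications

The averaged constraint is the relevant one when variability is assessed within long periods. A fund may be judged on the average of its yearly realized variances, and a streaming service on the average fluctuation within a session. Both may change policy between periods. They can then meet the risk budget and earn at least as much as any fixed policy that meets it, without identifying the best such policy. The variance pooled across periods is a different criterion, and may exceed the budget.

### 1.2 Major Contribution

Our algorithm, *chord descent*, lowers an upper bound on $\rho(\pi^*)$ by one linear program per round. If it runs for $K$ rounds without isolating the optimum, some iterate satisfies

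$$
0<\Lambda(\pi_k)-\alpha<\frac{2M}{K^2}\bigl(\rho(\pi_k)-\rho(\pi^*)\bigr).
$$

The violation is thus small relative to the reward gained over $\pi^*$. Once $K$ is of order $M/\sqrt\xi$, this gain pays for enough time under a safe policy to cancel the violation. This gives our main results, Theorems 4.7 and 5.1.

Theorem 5.2 shows the limits of the phenomenon. In particular, Zhong et al. list among their difficulties that the constraint involves the same reward as the objective. That feature is what makes matching tractable: for the variance of a separate signal, matching is NP-hard.

There are two further consequences. For every model and a threshold uniform on $[0,M^2]$, chord descent stops after at most five rounds in expectation (Theorem 4.8). With exact critics, a different choice of the Fenchel variable in VARAC gives the rate in (1.1) without a saddle point (Theorem 6.2).

### 1.3 Related Work

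Filar et al. (1989), Sobel (1994) and Chung (1994) treat the long-run variance by mathematical programming. Xia and Ma (2023) solve the penalized problem exactly, with a worst-case bound linear in the number of deterministic policies.

Brázdil et al. (2013) study both of our criteria, as hybrid variance and expected local variance. They place both decision problems in NP. For the former they give an approximation that relaxes the mean and the variance by $\epsilon$, at a cost polynomial in $1/\epsilon$. Mannor and Tsitsiklis (2011) give a similar approximation for the variance of a finite-horizon total reward, and prove that problem NP-hard. We use their set of first and second moments. Prashanth and Ghavamzadeh (2016) prove local convergence of actor-critic methods. We know of no earlier polynomial-time method that matches $\pi^*$ without error.

Our problem is a linear program with one reverse convex constraint, for which edge search and outer approximation are classical (Hillestad and Jacobsen, 1980; Tuy, 1987). Drawing successive tangent chords is Poncelet's construction, which Aggarwal et al. (1989) use for nested polygons. Our contribution is the accuracy-free bound above and its consequences. The Lovász number is the best-known tractable quantity lying between two NP-hard ones (Grötschel et al., 1981).

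We do not rely on the convergence theorems of Zhong et al. Their proof takes the term $2\bar\lambda_k(y^*-\bar y_k)(\rho(\pi^*)-\rho(\pi_{\theta_k}))$ from the lemma "One-Step Descent of $\pi$", reverses its sign, and discards it up to estimation error. With exact estimates the term equals $2\bar\lambda_k(\rho(\pi^*)-\rho(\pi_{\theta_k}))^2\ge0$, so it cannot be dropped from an upper bound.

**Paper Organization.** Section 2 defines the model and Section 3 gives the algorithm. Section 4 bounds its number of rounds. Section 5 treats running time and hardness in finite models, and Section 6 treats actor-critic updates.

**Notations.** We write $[x]_+=\max(x,0)$, and $\mathbb E_\pi$ for expectation under the stationary state-action distribution of $\pi$.

## 2 Background

**Markov Decision Process.** Let $(\mathcal S,\mathcal A,\mathcal P,r)$ be a Markov decision process (MDP) with finite $\mathcal A$ and $\sup|r|<M$. Policies are stationary and may be randomized. Each is assumed to have a unique stationary distribution. For finite $\mathcal S$, this says that the MDP is unichain.

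**Average Reward Setting.** Put
$$
\rho(\pi)=\mathbb E_\pi r,\qquad\eta(\pi)=\mathbb E_\pi r^2,\qquad\Lambda(\pi)=\eta(\pi)-\rho(\pi)^2 .
$$
The *moment set* $\mathcal C\subset\mathbb R^2$ consists of all pairs $(\rho(\pi),\eta(\pi))$. Its extreme first coordinates are $\rho_{\min}$ and $\rho_{\max}$. For every real $y$,
$$
\mathbb E_\pi(r-y)^2=\Lambda(\pi)+(\rho(\pi)-y)^2.\tag{2.1}
$$

**Variance-Constrained Problem.** A policy is *feasible* if $\Lambda(\pi)\le\alpha$. Let $v=v(\alpha)=\rho(\pi^*)$ be the largest mean of a feasible policy. We set $v=-M$ if there is none.

**Schedules.** A *schedule* $\mu$ is a finitely supported distribution over policies. Its reward and risk are
$$
\bar\rho(\mu)=\sum_\pi\mu(\pi)\rho(\pi),\qquad\bar\Lambda(\mu)=\sum_\pi\mu(\pi)\Lambda(\pi).
$$
It is *matching* if $\bar\rho(\mu)\ge v$ and $\bar\Lambda(\mu)\le\alpha$.

Let $\hat v$ be the largest reward of a schedule with risk at most $\alpha$. Under the Slater condition, convex duality on the convex hull of the pairs $(\rho,\Lambda)$ gives
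$$
\hat v=\min_{\lambda\ge0}\max_\pi\ \bigl\{\rho(\pi)-\lambda(\Lambda(\pi)-\alpha)\bigr\}.
$$
So the reward of a matching schedule lies between the primal value $v$ and the dual value $\hat v$.

## 3 Algorithm

### 3.1 Problem Formulation

Call a number $x$ a *ceiling* if every feasible policy has $\rho(\pi)<x$. For example, $M$ is a ceiling. Given a ceiling $x>\rho_{\min}$, we maximize
$$
R_x(\pi)=\rho(\pi)-\frac{\Lambda(\pi)-\alpha}{x-\rho(\pi)}
=\frac{\mathbb E_\pi[\alpha+xr-r^2]}{\mathbb E_\pi[x-r]}
\quad\text{over }\{\pi:\rho(\pi)<x\}.\tag{3.1}
$$
This is the Lagrangian with the policy-dependent multiplier $1/(x-\rho(\pi))$, which cancels the quadratic term.

By the substitution of Charnes and Cooper (1962), (3.1) is a linear program. One maximizes $\int(\alpha+xr-r^2)\,dm$ over nonnegative invariant state-action measures $m$ with $\int(x-r)\,dm=1$. We break ties toward the smallest mean, that is, the smallest total mass of $m$.

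### 3.2 Chord Descent

**Algorithm 1.** Compute $\rho_{\min}$ and set $x_0=M$. In round $k=0,1,\dots$:

1. Let $\pi_k$ be a maximizer of $R_{x_k}$ with the smallest mean, and set $x_{k+1}=R_{x_k}(\pi_k)$.
2. If $\pi_k$ is feasible, stop and report *isolated*.
3. Otherwise, if $x_{k+1}\le\rho_{\min}$, stop and report *infeasible*.

**Refinement Step.** After the report *isolated*, set $y_0=\rho(\pi_k)$ and iterate
$$
y_{j+1}=\max\{\rho(\pi):\mathbb E_\pi(r-y_j)^2\le\alpha\}.\tag{3.2}
$$
Each step solves an MDP with one linear constraint. Lemma 4.4 shows that these steps converge to the global optimum, which explains the word *isolated*.

Geometrically, each round draws a line that supports $\mathcal C$ from below and meets the parabola $\eta=\rho^2+\alpha$ at abscissae $x_k$ and $x_{k+1}$.

## 4 Theoretical Results

The analysis uses one property of the model.

**Assumption 4.1.** The moment set $\mathcal C$ is compact and convex.

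This holds for finite unichain MDPs (Puterman, 1994, Section 8.8). It also holds when $\mathcal S$ is compact metric, $r$ is continuous and $\mathcal P$ is weakly continuous. Indeed, the invariant state-action distributions then form a weakly compact convex set, and each comes from a policy. We impose Assumption 4.1 throughout.

### 4.1 One-Step Analysis

In this subsection $x>\rho_{\min}$ is a ceiling.

**Lemma 4.2 (Supporting Chord).** The maximum $w$ of (3.1) is attained, and there is a maximizer $\pi^+$ with the smallest mean. Moreover:

(i) The affine function $A(\rho,\eta)=\eta-(x+w)\rho+xw-\alpha$ is nonnegative on $\mathcal C$ and vanishes at the moments of $\pi^+$.

(ii) Every feasible policy has $\rho(\pi)\le w$.

(iii) If $\pi^+$ is infeasible, then $w<\rho(\pi^+)<x$ and $w$ is a ceiling.

*Proof.* By compactness, there is $c>0$ such that $\Lambda-\alpha\ge c$ whenever $\rho\ge x-c$. Hence $R_x\to-\infty$ as $\rho\uparrow x$, and the superlevel sets of $R_x$ in $\mathcal C$ are compact. This gives $w$ and $\pi^+$.

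For $\rho<x$ we have $A=(x-\rho)(w-R_x)$. So $A$ vanishes at the moments of $\pi^+$ and has a local minimum on $\mathcal C$ there. A local minimum of an affine function on a convex set is global, which proves (i).

A feasible policy has $\rho(\pi)<x$, and therefore $\rho(\pi)\le R_x(\pi)\le w$. This proves (ii).

If $\pi^+$ is infeasible, then $w=R_x(\pi^+)<\rho(\pi^+)$. A feasible policy with mean $w$ would then be a maximizer with a smaller mean than $\pi^+$. This proves (iii). ∎

By induction, each $x_k$ at which a round begins is a ceiling, and the report *infeasible* is correct. The next lemma says that a short step can occur only at a policy with a small relative violation.

**Lemma 4.3 (One-Step Descent).** If $\pi^+$ is infeasible, then for every $z\le w$,
$$
\Lambda(\pi^+)-\alpha\le\bigl(\rho(\pi^+)-z\bigr)\bigl(\sqrt{x-z}-\sqrt{w-z}\bigr)^2 .
$$

*Proof.* Put $a=\sqrt{x-z}$, $b=\sqrt{w-z}$ and $p=\rho(\pi^+)-z$. Since $R_x(\pi^+)=w$,
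$$
\Lambda(\pi^+)-\alpha=(a^2-p)(p-b^2)=p(a-b)^2-(p-ab)^2\le p(a-b)^2.\qquad∎
$$

**Lemma 4.4 (Isolation).** Suppose that $\pi^+$ is feasible. Then every $t\in[\rho(\pi^+),v]$ is the mean of a policy with variance at most $\alpha-(v-t)^2$. Started at $y_0=\rho(\pi^+)$, iteration (3.2) produces only feasible policies, and
$$
0\le v-y_j\le2^{-j}(v-y_0).
$$

*Proof.* If $\rho(\pi^+)=v$, both claims are immediate from (2.1). Otherwise, let $(t,\eta_t)\in\mathcal C$ lie on the segment joining the moments of $\pi^+$ to those of $\pi^*$. By Lemma 4.2(i), $A$ is nondecreasing along this segment, so $A(t,\eta_t)\le A(v,\eta(\pi^*))$. Also $x+w\ge2v$, by Lemma 4.2(ii). Hence
$$
\eta_t\le\eta(\pi^*)-(x+w)(v-t)\le\alpha+v^2-2v(v-t)=\alpha+t^2-(v-t)^2 .
$$
This is the first claim.

Now let $y_j\in[y_0,v]$ and take $t=(y_j+v)/2$. By (2.1), the policy just found satisfies $\mathbb E_\pi(r-y_j)^2\le\alpha$, so $y_{j+1}\ge(y_j+v)/2$. Again by (2.1), every policy allowed in (3.2) is feasible, so $y_{j+1}\le v$. ∎

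### 4.2 Global Guarantee for Chord Descent

**Theorem 4.5 (Violation Versus Gain).** Suppose that Algorithm 1 completes $K\ge1$ rounds without stopping. Then $v<x_K$, and some $k<K$ satisfies
$$
0<\Lambda(\pi_k)-\alpha\le\frac{M-x_K}{K^2}\,\bigl(\rho(\pi_k)-x_K\bigr).\tag{4.1}
$$

*Proof.* The number $x_K$ is a ceiling and exceeds $\rho_{\min}>-M$, so $v<x_K$. The $K$ positive numbers $\sqrt{x_k-x_K}-\sqrt{x_{k+1}-x_K}$ sum to $\sqrt{M-x_K}$. Apply Lemma 4.3 with $z=x_K$ to a round where this number is smallest. ∎

Every quantity in (4.1) is known to the algorithm, so it can select such a $k$.

*Remark.* Suppose that a saddle point exists. Then some $\lambda^*\ge0$ satisfies $\rho(\pi)-\lambda^*(\Lambda(\pi)-\alpha)\le v$ for all $\pi$, and (4.1) forces $K^2<2M\lambda^*$. So the optimum is isolated within $1+\sqrt{2M\lambda^*}$ rounds.

In a finite MDP this situation is rare. If $v<\rho_{\max}$, then $\lambda^*>0$ and $\Lambda(\pi^*)=\alpha$. The Lagrangian is strictly convex on nonvertical segments of $\mathcal C$ and strictly monotone on vertical ones, so its maximizers are vertices. Thus $\alpha$ must be the variance of one of the finitely many deterministic policies.

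### 4.3 Matching the Optimum Under Slater Condition

**Assumption 4.6 (Slater Condition).** Some policy $\pi_{\rm s}$ has $\Lambda(\pi_{\rm s})\le\alpha-\xi$, where $\xi>0$.

**Theorem 4.7 (Two Policies Suffice).** Let Assumption 4.6 hold, and let $K\ge M/\sqrt\xi$ be an integer. Then one of the following occurs.

(a) Algorithm 1 isolates the optimum within $K$ rounds.

(b) It completes $K$ rounds without stopping. Take $k$ as in (4.1) and put $\delta=\Lambda(\pi_k)-\alpha$. The schedule $\mu$ with weight $\xi/(\xi+\delta)$ on $\pi_k$ and weight $\delta/(\xi+\delta)$ on $\pi_{\rm s}$ satisfies
$$
\bar\Lambda(\mu)\le\alpha,\qquad\bar\rho(\mu)\ge x_K>\rho(\pi^*).
$$
The weight on $\pi_{\rm s}$ is at most $4M^2/(K^2\xi)$.

*Proof.* The problem is feasible, so the algorithm can stop only as in (a). Suppose that it does not, and write $z=x_K$. The weights give $\bar\Lambda(\mu)\le\alpha$. Using $\rho(\pi_{\rm s})\ge-M$ and then (4.1),
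$$
(\xi+\delta)\bigl(\bar\rho(\mu)-z\bigr)
\ge\xi\bigl(\rho(\pi_k)-z\bigr)-\delta(M+z)
\ge\bigl(\rho(\pi_k)-z\bigr)\Bigl(\xi-\frac{M^2-z^2}{K^2}\Bigr)\ge0 .
$$
Finally, (4.1) gives $\delta\le4M^2/K^2$. ∎

In case (b), the ceiling $x_K$ certifies that the schedule beats $\pi^*$, although neither $\pi^*$ nor its value has been found.

### 4.4 Typical Thresholds

For most thresholds the algorithm stops early, and no second policy is needed. Let $n(\alpha)$ be its number of rounds, excluding refinement. The next result does not use Assumption 4.6.

**Theorem 4.8 (Random Threshold).** For every MDP and every integer $K\ge1$, the thresholds with $n(\alpha)>K$ lie in a set of Lebesgue measure at most $4M^2/K^2$. If $\alpha$ has density at most $\varphi$, then
$$
\mathbb E\,n(\alpha)\le1+4M\sqrt\varphi .
$$
In particular, $\mathbb E\,n(\alpha)\le5$ for $\alpha$ uniform on $[0,M^2]$.

*Proof.* We use a form of Riesz's rising sun argument. Put $N=K^2/(2M)$ and
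$$
P(\alpha)=\max\Bigl\{-M,\ \max_\pi\bigl(\rho(\pi)-N[\Lambda(\pi)-\alpha]_+\bigr)\Bigr\}.
$$
This function is nondecreasing and Lipschitz, with values in $[-M,M]$. If $n(\alpha)>K$, then (4.1) gives $P(\alpha)\ge x_K>v(\alpha)$.

Wherever $P(\alpha)>v(\alpha)$, the maximum is attained by an infeasible policy. Then $P(\alpha+t)\ge P(\alpha)+Nt$ for small $t>0$. Thus $P'\ge N$ almost everywhere on $\{P>v\}$. Since $\int P'\le2M$, this set has measure at most $2M/N=4M^2/K^2$. Summing the tail probabilities gives
$$
\mathbb E\,n(\alpha)\le1+\int_0^\infty\min\{1,4M^2\varphi/t^2\}\,dt=1+4M\sqrt\varphi.\qquad∎
$$

## 5 Risk-Sensitive RL with Finite State Spaces

We now take a finite unichain MDP with rational data. Let $\ell$ be the bit length of the model together with $\alpha$, $M$ and $\xi$. Under Assumption 4.6, the *matching problem* asks for a matching schedule and its reward.

**Theorem 5.1 (Exact Matching).** The matching problem is solvable in time $\mathrm{poly}(\ell)\cdot\lceil M/\sqrt\xi\rceil$, without being given $\pi_{\rm s}$. The output is either an exactly optimal stationary policy, described by a root of a rational quadratic, or a schedule of two deterministic policies with reward strictly above $v$.

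*Proof.* See Appendix A. ∎

The strong exponential time hypothesis (SETH) asserts that for each $c>0$ there is a $k$ such that $k$-SAT on $n$ variables cannot be solved in time $\mathcal O(2^{(1-c)n})$ (Impagliazzo and Paturi, 2001).

**Theorem 5.2 (Limits).** The following hold for rewards in $\{-1,0,1\}$, even when $\pi_{\rm s}$ is given.

(i) For $\xi=1/2$, it is NP-hard to distinguish $v\ge0$ from $v\le-1/2$.

(ii) For $\xi=1/4$, it is NP-hard to compute $\hat v$.

(iii) For unrestricted $\xi$, the matching problem is NP-hard. Under SETH, it cannot be solved in time $\mathrm{poly}(\ell)\cdot\xi^{-1/2+c}$ for any $c\in(0,1/2)$.

(iv) If $\Lambda$ is instead the variance of a second signal with values in $\{-1,0,1\}$, the matching problem is NP-hard for $\xi=1/8$.

*Proof.* See Appendix B. ∎

Thus, for constant $M$ and $\xi$, both endpoints of $[v,\hat v]$ are hard to compute, while a point of this interval and a schedule attaining it can be found in polynomial time.

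## 6 Actor-Critic Implementation

Section 4 rests on the fact that only means above the value already secured need to be examined. We now apply this fact to VARAC, whose objective is
$$
\mathcal L(\lambda,\pi,y)=\rho(\pi)-\lambda\bigl(\mathbb E_\pi(r-y)^2-\alpha\bigr).
$$
Let Assumption 4.6 hold with $\pi_{\rm s}$ known, and put $N=2M/\xi$. Let $Q^\pi$ and $W^\pi$ be the differential action-value functions of $r$ and $r^2$. We assume that they are uniformly bounded, and that the critic returns them exactly, together with $\rho(\pi)$ and $\eta(\pi)$. Define
$$
G_y(\mu)=\min_{0\le\lambda\le N}\sum_\pi\mu(\pi)\mathcal L(\lambda,\pi,y).
$$
By (2.1),
$$
G_y(\mu)\le\bar\rho(\mu)-N[\bar\Lambda(\mu)-\alpha]_+,\qquad G_y(\pi^*)\ge v-N(y-v)^2.\tag{6.1}
$$

A *frozen run* keeps $y$ fixed for $T$ steps. It starts from the uniform policy and updates
$$
\pi_{k+1}\propto\pi_k\exp(g_k/\sqrt T),\qquad g_k=(1+2\lambda_ky)Q^{\pi_k}-\lambda_kW^{\pi_k}.
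$$
It updates $\lambda_k$ by projected gradient descent on $[0,N]$ with step $1/\sqrt T$, and outputs the uniform schedule on its iterates. This is the primal-dual method of Ding et al. (2020) for a linear constraint, and the next lemma is its standard analysis.

**Lemma 6.1.** Uniformly over $|y|\le3M$, the output satisfies $G_y(\mu)\ge G_y(\pi^*)-\mathcal O(T^{-1/2})$.

*Proof.* Let $\nu^*$ be the stationary state distribution of $\pi^*$. The performance difference identity gives
$$
\mathcal L(\lambda_k,\pi^*,y)-\mathcal L(\lambda_k,\pi_k,y)=\mathbb E_{s\sim\nu^*}\langle g_k(s,\cdot),\pi^*(\cdot|s)-\pi_k(\cdot|s)\rangle .
$$
The $g_k$ are bounded, so the regret bound for exponential weights, applied at each state, bounds the sum over $k$ by $\mathcal O(\sqrt T)$. The regret bound for projected gradient descent (Zinkevich, 2003) gives $\sum_k\mathcal L(\lambda_k,\pi_k,y)\le TG_y(\mu)+\mathcal O(\sqrt T)$. Finally, $\mathcal L(\lambda_k,\pi^*,y)\ge G_y(\pi^*)$. ∎

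Fix $\epsilon\in(0,2M)$, and set $a_0=-M$ and $t_0=2M$. Stage $j$ proceeds as follows.

1. Put $m_j=\lceil\sqrt{Nt_j}\rceil$ and $t_{j+1}=\max\{\epsilon,\ \tfrac12t_j\min(1,Nt_j)\}$.
2. Split $[a_j,a_j+t_j]$ into $m_j$ equal cells. At each midpoint $y$, perform a frozen run whose error in Lemma 6.1 is at most $t_{j+1}/2$.
3. Let $a_{j+1}$ be the largest value $G_y(\mu)$ of any run so far. Stop if $t_{j+1}=\epsilon$.

Thus $y$ is placed just above the best penalized value found, whereas VARAC places it at the current mean.

**Theorem 6.2 (No Saddle Point Needed).** The procedure takes $\mathcal O(\epsilon^{-2})$ actor-critic steps in total. A mixture of its best run with $\pi_{\rm s}$ has $\bar\Lambda\le\alpha$ and $\bar\rho\ge v-\epsilon$. The implied constant depends only on $M$, $\alpha$, $\xi$, $|\mathcal A|$ and the bound on the critics.

*Proof.* We show by induction that $v\le a_j+t_j$. Together with $a_j\le M$ and $t_j\le 2M$, this also keeps $|y|\le3M$.

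The claim holds for $j=0$. If $v<a_j$, then $j\ge1$ and $a_{j+1}\ge a_j>v$. Otherwise some midpoint $y$ satisfies
$$
N(y-v)^2\le\frac{Nt_j^2}{4m_j^2}\le\frac{t_j\min(1,Nt_j)}4\le\frac{t_{j+1}}2 ,
$$
and (6.1) gives $a_{j+1}\ge v-t_{j+1}$.

So the best run $\mu$ has $\bar\rho(\mu)-N\delta\ge v-\epsilon$, where $\delta=[\bar\Lambda(\mu)-\alpha]_+$. Giving $\pi_{\rm s}$ weight $\delta/(\xi+\delta)$ removes the violation and costs at most $2M\delta/\xi=N\delta$ in reward.

The $t_j$ at least halve at every stage except possibly the last. Hence the number of steps is $\mathcal O(\sum_jm_jt_{j+1}^{-2})=\mathcal O(m_0\epsilon^{-2})$. ∎

## 7 Conclusion

Under a fixed Slater margin, and unless P = NP, matching the best variance-constrained policy on average is strictly easier than finding it. Two policies and $\mathcal O(M/\sqrt\xi)$ rounds of chord descent suffice, and the exponent of $\xi$ in the running time is optimal under SETH. Our exact results assume a known model, and Section 6 assumes exact critics. We have not analyzed the errors of neural critics.

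## Appendix A: Proof of Theorem 5.1

In a finite unichain MDP, the occupancy measures form a polytope whose vertices come from deterministic policies (Puterman, 1994, Section 8.8). A basic solution of the linear program for (3.1) lies on an extreme ray of the cone over this polytope. So each $\pi_k$ can be taken deterministic, and its moments have bit length $\mathrm{poly}(\ell)$.

**Finding a safe policy.** Cover $[-M,M]$ by $\mathcal O(\lceil M/\sqrt\xi\rceil)$ equal cells of length at most $\sqrt{2\xi}$. At each midpoint $y$, minimize $\mathbb E_\pi(r-y)^2$ by linear programming. One midpoint is within $\sqrt{\xi/2}$ of $\rho(\pi_{\rm s})$. By (2.1), it yields a deterministic policy with variance at most $\alpha-\xi/2$.

**Controlling bit lengths.** Put $K=\lceil5M/\sqrt\xi\rceil$. Run Algorithm 1 for at most $K$ rounds, with one change. Use $w_k=R_{x_k}(\pi_k)$ in the stopping test, and let $x_{k+1}$ be $w_k$ rounded up to a multiple of $M/K^2$. Rounding up preserves ceilings, and each round now takes time $\mathrm{poly}(\ell)$.

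Suppose that the algorithm does not stop, and put $z=\min_kw_k>v$. Each rounding raises $\sqrt{w_k-z}$ by at most $\sqrt M/K$. Therefore
$$
\sum_{k<K}\bigl(\sqrt{x_k-z}-\sqrt{w_k-z}\bigr)\le\sqrt{2M}+\sqrt M<\sqrt{6M}.
$$
By Lemma 4.3, some $k$ has $\delta=\Lambda(\pi_k)-\alpha\le6M(\rho(\pi_k)-z)/K^2$. Hence $\delta(M+z)\le(\xi/2)(\rho(\pi_k)-z)$. The computation in Theorem 4.7, with margin $\xi/2$, gives a matching schedule with reward at least $z>v$.

**Finishing exactly.** Suppose instead that round $k$ isolates the optimum. Let $h(t)=\min\{\eta:(t,\eta)\in\mathcal C\}$, which one linear program evaluates. By Lemma 4.4, for $t\in[\rho(\pi_k),\rho_{\max}]$,
$$
h(t)\le t^2+\alpha\iff t\le v .
$$
If this holds at $\rho_{\max}$, we are done. Otherwise we bisect.

The breakpoints of $h$ are means of deterministic policies, so they are at least $2^{-\mathrm{poly}(\ell)}$ apart. After $\mathrm{poly}(\ell)$ steps, the bracket contains at most one breakpoint. At an endpoint of the bracket that is not a breakpoint, the dual program gives the slope of $h$. Minimizing and maximizing $\rho$ over the corresponding face then gives deterministic policies at the two ends of that edge.

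The one or two edges obtained in this way cover the bracket. On them, $h(v)=v^2+\alpha$ is a rational quadratic equation, and $v$ is its solution in the bracket. The corresponding convex combination of two occupancy measures defines an optimal stationary policy. ∎

## Appendix B: Proof of Theorem 5.2

We combine the residue encoding of Stockmeyer and Meyer (1973) with a folding construction in the spirit of Ben-Tal and Nemirovski (2001) and Yarotsky (2017). For general polytopes, hardness with a single concave quadratic direction is due to Pardalos and Vavasis (1991).

**Step 1: Encoding a formula.** Take a $k$-CNF formula with $n$ variables and $m=\mathrm{poly}(n)$ nonempty clauses, where $n$ is large. Split the variables into blocks of size $b=\lceil2\log_2n\rceil$, padding the last block. Give the blocks distinct primes $p_i\in[2^b,2^{b+1}]$, which exist by the prime number theorem. Identify the assignments of a block with $0,\dots,2^b-1$. Put
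$$
d=\Bigl\lceil\log_2\prod_ip_i\Bigr\rceil,\qquad U=2^{b+d+2}=2^{n+o(n)}.
$$
For clause $j$, let $S_j\subset[0,1]$ be the union of the progressions
$$
\{(e+p_it)/U:t=0,\dots,2^d\}
$$
over all pairs $(i,e)$ such that assignment $e$ of block $i$ satisfies the clause. There are polynomially many progressions. By the Chinese remainder theorem, the sets $S_j$ have a common point exactly when the formula is satisfiable. Let
$$
D_*=\min_y\frac1m\sum_j\mathrm{dist}(y,S_j)^2 .
$$
Then $D_*=0$ in the satisfiable case. Otherwise $D_*\ge1/(4mU^2)$, because a multiple of $1/U$ nearest to $y$ is missing from some $S_j$.

**Step 2: An acyclic process.** We use three kinds of node.

- A leaf has a label $e\in[0,1]$ and cost $e^2$.
- A choice node has cost zero and lets the controller select a successor.
- A chance node has a specified cost and selects a successor uniformly.

Let $X$ be the final label of a run and $Z$ its total cost. For a node $u$, let $\psi_u(y)$ be the least value of $\mathbb E[Z-2yX+y^2]$ starting from $u$. At a leaf, $\psi_u(y)=(y-e)^2$. A choice node takes the minimum over its successors, and a chance node takes their average plus its cost.

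Say that $u$ *represents* a set $S$ if $\psi_u=\mathrm{dist}(\cdot,S)^2$. A choice node represents the union of the sets represented by its successors.

We represent a progression $\{a+st2^{-d}:0\le t\le2^d\}$ with $\mathcal O(d)$ nodes. Let $E_i$ and $O_i$ consist of the points $a+st2^{-i}$, $0\le t\le2^i$, with $t$ even and odd respectively. Leaves represent $E_0$ and $O_0$. A choice node represents $E_{i+1}=E_i\cup O_i$.

For any $y$, the nearest points of $E_i$ and $O_i$ can be taken adjacent, and their midpoint is a nearest point of $O_{i+1}$. Hence
$$
\mathrm{dist}(y,O_{i+1})^2=\tfrac12\mathrm{dist}(y,E_i)^2+\tfrac12\mathrm{dist}(y,O_i)^2-s^24^{-i-1}.
$$
So a chance node with cost $-s^24^{-i-1}$ represents $O_{i+1}$. The progression is $E_d\cup O_d$.

Represent each $S_j$ by a choice among its progressions. Let the root be a chance node of cost zero over the $m$ clauses. For a policy, put
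$$
D=\mathbb EZ-(\mathbb EX)^2=\min_y\mathbb E[Z-2yX+y^2].
$$
Exchanging the two minimizations shows that the least $D$ over all policies is $D_*$. It is attained by a deterministic Markov policy. Only leaves have positive cost, so $D\le1$ for every policy.

**Step 3: An average-reward branch.** Add a start state, a clock and idle steps, so that every run lasts exactly $H=\mathrm{poly}(n)$ steps and then restarts. Each step has a cost $z\in[-1,1]$ and a label $e$, which is zero except at the leaf.

Fix $\theta\in\{0,1/2\}$. At each step, draw a reward in $\{-1,0,1\}$ with mean $e/4$ and second moment $1/2+\theta e/4+z/(16H)$. The second moment lies strictly between $1/4$ and $1$, so this distribution exists and gives $-1$ positive probability. On this *formula branch*,
$$
\rho_1=\frac{\mathbb EX}{4H}\in[0,\tfrac14],\qquad\Lambda_1=\frac12+\theta\rho_1+\frac{D}{16H^2}.
$$
Put $\Delta=D_*/(16H^2)\le1/16$. Then $\Delta=0$ in the satisfiable case. Otherwise
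$$
\Delta\ge\gamma:=\frac1{64mU^2H^2}=2^{-2n-o(n)}.
$$

Below, the start state also offers a second branch of length $H$, with mean $\rho_0$ and variance $\Lambda_0$. A policy that takes the formula branch with frequency $q$ has
$$
\rho=q\rho_1+(1-q)\rho_0,\qquad
\Lambda=q\Lambda_1+(1-q)\Lambda_0+q(1-q)(\rho_1-\rho_0)^2.\tag{B.1}
$$

To make the rewards deterministic, store each draw in the next state and pay it there. Marginalizing the stored draw preserves invariance of an occupancy measure, so the moment set is unchanged. Every branch below can draw $-1$ at its last step. The start state with stored value $-1$ is therefore reachable from every state under every policy, and the MDP is unichain.

**Step 4: The four reductions.**

*(i)* Take $\theta=0$ and $\alpha=1/2$. Let the second branch always pay $-1$, which gives margin $1/2$. If the formula is satisfiable, then $v\ge0$. Otherwise $\Lambda_1>1/2$, so a feasible policy has $q<1$. By (B.1), it satisfies $q(1+\rho_1)^2\le1/2$. Thus $\rho=-1+q(1+\rho_1)\le-1/2$.

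*(ii)* Take $\theta=1/2$, $\alpha=1/4$ and the same second branch. Since $1+\rho=q(1+\rho_1)\le2q$, every policy satisfies
$$
\Lambda\ge q\Lambda_1\ge\frac{1+\rho}2+q\Delta\ge\frac{(1+\rho)(1+\Delta)}2 .
$$
Averaging gives $\hat v\le-1+1/(2+2\Delta)$, which is below $-1/2$ in the unsatisfiable case. In the satisfiable case, each branch contains a policy on the line $\Lambda=(1+\rho)/2$, one with variance zero and one with variance at least $1/2$. A schedule of these two attains $\hat v=-1/2$.

*(iii)* Take $\theta=0$, $\xi=\gamma/4$ and $\alpha=1/2+\xi$. Let the second branch draw rewards with mean $-1/4$ and variance $1/2$, which gives margin $\xi$. In the satisfiable case, a matching schedule has reward at least $v\ge0$.

Otherwise (B.1) gives $\Lambda\ge1/2+q\gamma$. A schedule with risk at most $\alpha$ then has average $q$ at most $1/4$, and reward at most $-1/8$. So the sign of the reward decides satisfiability. A running time of $\mathrm{poly}(\ell)\cdot\xi^{-1/2+c}$ would solve $k$-SAT in time $2^{(1-2c)n+o(n)}$ for every $k$, contradicting SETH.

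*(iv)* Use two copies of the formula branch with $\theta=0$, and treat their draws as the second signal. The first copy pays reward $0$. The second pays reward $1$, and its signal has second moment larger by $1/4$ at every step. Take $\alpha=3/4$. Every policy confined to the first copy has margin at least $1/8$.

If the second copy has frequency $q$, the mean reward is $q$ and the signal has variance $1/2+q/4+D/(16H^2)$. Here $D\ge D_*$ belongs to the mixture of the policies used in the two copies. Equality holds when both copies use the same minimizer. Hence $v=\hat v=1-4\Delta$. Every matching schedule has exactly this reward, which equals $1$ if and only if the formula is satisfiable. ∎
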